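# Robust Lossy Computing with Observation Costs: How Much Can Joint Quantum Measurements Save?

Claude

*Autonomous unpublished manuscript*

*Abstract*—A decoder computes a symbol-wise function from an encoder's message and from measurements that are costly and may be unavailable. Ahmadi and Simeone found the optimal rate when each sample is measured separately, under an action selected by the message. This paper determines how far that rate can be lowered when each sensor holds a $d$-dimensional quantum probe and the decoder may measure all the probes it acquires jointly. Suppose that it acquires a fraction $\Gamma$ of the probes and wants a function of the encoder's sequence, either losslessly or under a distortion $|t-\hat t|^p$ with $p\ge1$. Then the largest possible saving is $\frac{\Gamma}{e}\log d+O(\log\log d)$ bits per sample. The same argument shows that the Holevo capacity of a classical-quantum channel can exceed its capacity with symbol-wise measurements by $\frac1e\log d+O(\log\log d)$ and no more. If the function may depend on the decoder's sequence, the saving is unbounded already for $d=3$, at suitably small distortion levels.

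## I. Introduction

A sensor network can trade communication for measurement: what the receiver learns from its own sensors need not be transmitted. Ahmadi and Simeone [1] characterized this trade-off for a receiver that computes a function of its own data and of the encoder's data. Their model combines Yamamoto's computing problem [2], the "vending machine" of Permuter and Weissman [3], and the Heegard-Berger-Kaspi problem of side information that may be absent [4], [5]. Their example also shows that measurements selected by the message can outperform "greedy" measurements, which are selected in advance.

The rate in [1] is optimal among receivers that measure one sample at a time. We ask how much is lost through this restriction, and add two features to the model.

1) *Quantum probes*: Each sensor holds a physical system of dimension $d$, such as a weak optical signal. An action is a choice of measurement on that system. The formula of [1] still applies to any finite menu of such actions.

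2) *Joint measurements*: The receiver may instead apply one measurement to all the probes for which it has paid.

Without costs or failures, joint measurements attain the rate $H(X|B)$ for lossless reconstruction of a source $X$ from probes $B$ [6]. A multi-letter expression for lossy reconstruction is given in [7]. By Holevo's bound, a probe saves at most $\log d$ bits in these problems. The "locking" constructions of [8], [9] show that a measurement fixed in advance can miss almost all of this saving. They do not settle our question, because a short hint from the encoder unlocks those probes, and the actions of [1] supply such hints. Joint measurements are also known to be strictly better than separate ones in channel coding [10], [11]. We have found no earlier determination of the largest possible gap in either problem.

The results are as follows. Sec. III treats functions of the encoder's sequence, recovered losslessly or under a power distortion. It proves that no joint measurement improves on [1] by more than $\Gamma(\frac1e\log d+4)+4$ bits. Sec. III-A attains the leading term with sensors whose quality the encoder cannot predict. For lossless reconstruction, it also attains the entire trade-off curve between the two savings, to leading order. Sec. IV shows that no bound in terms of $d$ holds for general functions.

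*Notation*: Logarithms are binary, except for $\ln$, and $L=\log d$ with $d\ge2$. We write $[a,b]$ for the integers from $a$ to $b$. Entropies involving probes are von Neumann entropies. A measurement is a finite family of positive semidefinite matrices that sum to the identity. The positive part of a Hermitian matrix $G$ is $G_+$.

## II. System Model

### A. Joint Measurements

The pairs $(X_i,Y_i)$ are i.i.d. on finite alphabets. Given $(X^n,Y^n)$, the probes $B_1,\dots,B_n$ are in the product state $\bigotimes_i\rho_{X_i,Y_i}$, where each $\rho_{x,y}$ is a density matrix on $\mathbb C^d$. Decoder $j\in\{1,2\}$ estimates $T_{ji}=f_j(X_i,Y_i)$ under a nonnegative distortion measure $\Delta_j$. Decoder 1 represents a failure of the measurement system, and has a finite reproduction alphabet and no probes. Decoder 2 pays one unit for each probe that it acquires.

*Definition 1:* An $(n,R,D_1,D_2,\Gamma)$ code consists of

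- an encoder that maps $X^n$ to a message $M\in[1,2^{nR}]$;
- maps from $M$ to an acquisition pattern $S^n\in\{0,1\}^n$ and to an estimate $\hat T_1^n$;
- for each message, a measurement on the probes $\{B_i:S_i=1\}$ whose outcome is the estimate $\hat T_2^n$.

It must satisfy $\frac1n\sum_i\mathrm E[S_i]\le\Gamma$ and $\frac1n\sum_i\mathrm E[\Delta_j(T_{ji},\hat T_{ji})]\le D_j$ for $j=1,2$.

*Definition 2:* $R_{\rm joint}$ is the infimum of the rates $R$ for which $(n,R,D_1+\epsilon,D_2+\epsilon,\Gamma+\epsilon)$ codes exist for every $\epsilon>0$ and all large $n$.

Throughout, $0<\Gamma\le1$, and we consider only instances with $R_{\rm joint}<\infty$.

### B. Sample-Wise Measurements

Fix a finite menu of actions. An action $a$ is either idle, with cost zero and a constant outcome, or a measurement $\{E_{z|a}\}$ on one probe, with cost one. Setting $p(z|x,y,a)=\operatorname{tr}(\rho_{x,y}E_{z|a})$ gives an instance of the model of [1]. By [1, Proposition 1], its optimal rate is the infimum of

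$$I(X;A,\hat T_1)+I(X;U|Z,A,\hat T_1)\tag{1}$$

over the test channels $p(a,u,\hat t_1|x)$ and functions $\hat t_2(u,z)$ that meet the three constraints. We let $U$ range over arbitrary finite alphabets. Since $U-(X,A,\hat T_1)-Z$ is a Markov chain, (1) equals

$$I(X;A,\hat T_1,U)-I(U;Z|A,\hat T_1).\tag{2}$$

Let $R_{\rm samp}$ be the infimum of (1) over all finite menus as well. Let $R_{\rm greedy}$ be the same infimum with $A$ independent of $X$. Then $R_{\rm joint}\le R_{\rm samp}\le R_{\rm greedy}$.

*Remark 1:* If the states $\rho_{x,y}$ commute, measuring in their common eigenbasis loses nothing, so $R_{\rm joint}=R_{\rm samp}$. Any improvement on [1] in this model is therefore a quantum effect.

## III. A Lower Bound for Joint Measurements

This section allows any task at decoder 1 and the following tasks at decoder 2.

*Definition 3:* The task of decoder 2 is *regular* if $f_2$ depends on $x$ only and one of the following holds.

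(a) $\Delta_2$ is the Hamming distortion and $D_2=0$. In this case, set $\kappa=0$.

(b) $T_2$ and $\hat T_2$ are real, $\Delta_2(t,\hat t)=|t-\hat t|^p$ with $p\ge1$, and $D_2>0$. In this case, set $\kappa=4$.

Case (a) with $f_2=x$ is called *lossless reconstruction*. There we define the saving per unit cost of each scheme by

$$\sigma_\bullet=\frac{H(X)-R_\bullet}{\Gamma}.$$

The trade-off between the savings is described by the concave nondecreasing function

$$\Phi(j)=\int_0^L\min\{1,j/t\}\,dt=\begin{cases}j\ln(eL/j),&0<j\le L,\\ L,&j\ge L.\end{cases}$$

The maximum of $\Phi(j)-j$ is $L/e$, attained at $j=L/e$.

*Proposition 1:* For every regular task,

$$R_{\rm joint}\ \ge\ R_{\rm samp}-\Gamma\Big(\frac1e\log d+4\Big)-\kappa.\tag{3}$$

For lossless reconstruction, we also have

$$\sigma_{\rm joint}\le\Phi(\sigma_{\rm samp}+1)+3.\tag{4}$$

The function $\Phi$ has the following informal interpretation. Suppose that a probe carries a random number $t\le L$ of bits, and that the encoder does not know $t$. A joint measurement collects $\mathrm E[t]$ bits per probe. An action that narrows the source symbol to $2^s$ candidates collects $s$ bits if $t\ge s$, and possibly almost nothing otherwise. If no choice of $s$ collects more than $j$ bits on average, then $\Pr[t\ge s]\le j/s$, and so $\mathrm E[t]\le\Phi(j)$. The same extremal problem, with the same constant $1/e$, arises for a seller who must post a price without knowing the buyer's valuation [15].

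The following lemma makes this argument valid for arbitrary quantum states.

*Lemma 1:* Let $U$ be a finite random variable, and let $B$ be a $d$-dimensional probe whose state depends on $U$. There exist a finite random variable $C$, generated from $U$ alone, and a measurement on $B$ selected by $C$, with outcome $Z$, such that

$$I(U;B)\le\Phi\big(I(U;Z|C)+1\big)+3.\tag{5}$$

In particular, $I(U;B)-I(U;Z|C)\le L/e+4$.

*Proof:* Let $\rho$ be the joint state of $(U,B)$, and let $\tau$ be the product of its marginals. Define the nonincreasing function $F(\gamma)=\operatorname{tr}(\rho-\gamma\tau)_+\le1$. We use two published results.

- Frenkel's formula [13], in the form given in [14, Corollary 2.3], states that
$$I(U;B)\ln2=\int_1^\infty\Big(\frac{F(\gamma)}{\gamma}+\frac{\operatorname{tr}(\tau-\gamma\rho)_+}{\gamma^2}\Big)d\gamma .$$
- Let $C$ be a list of $b$ independent draws from $p_U$, and let $Q$ be an independent uniform position. Prepare the probe in the state of the entry $C_Q$. By Cheng's random-coding bound [12, Theorem 1 and its proof], the pretty-good measurement for the list $C$ identifies $Q$ with average probability $P_b\ge F(b-1)$.

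Substituting $\gamma=2^t$ in the first result gives

$$I(U;B)\le\int_0^\infty F(2^t)\,dt+\log e.\tag{6}$$

In the second result, $U=C_Q$ has law $p_U$. Equivalently, $C$ is generated from $U$ by placing $U$ at a random position among $b-1$ independent draws. Let $Z$ be the guess of $Q$. Given $C$, it depends on $Q$ only through $U$, so Fano's inequality yields

$$J_b:=I(U;Z|C)=I(Q;Z|C)\ge P_b\log b-1 .$$

Moreover $P_b\le d/b$, because the traces of the measurement operators sum to $d$.

Let $J$ be the largest of $J_2,\dots,J_{d+1}$. For $t>0$, take $b=\lfloor2^t\rfloor+1$, so that $F(2^t)\le P_b$ and $b>2^t$. It follows that

$$F(2^t)\le\min\{1,(J+1)/t\}\quad(t\le L),\qquad F(2^t)\le2^{L-t}\quad(t>L).$$

Thus (6) gives $I(U;B)\le\Phi(J+1)+2\log e$, which proves (5). The last claim follows from $\Phi(j)\le j+L/e$. ∎

*Proof of Proposition 1:*

*Step 1: Quantization.* We first find a function $U=u(X)$ with two properties.

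(P1) Some function of $U$ meets the distortion level $D_2$.

(P2) Every estimate with distortion at most $D_2+\epsilon$ satisfies $H(U|\hat T_2)\le\kappa+o(1)$ as $\epsilon\to0$.

In case (a), take $U=T_2$ and apply Fano's inequality.

In case (b), we use a constant-rate-loss argument in the spirit of Zamir [16]. Let $w=2D_2^{1/p}$, and let $U$ and $\hat U$ be the integers nearest to $T_2/w$ and $\hat T_2/w$. The estimate $wU$ has error at most $w/2$, which gives (P1). Next,

$$\mathrm E|U-\hat U|\le1+\mathrm E|T_2-\hat T_2|/w\le\tfrac32+o(1).$$

Comparison with the pmf $\frac132^{-|k|}$ on the integers gives $H(U-\hat U)\le\log3+\frac32+o(1)$. This proves (P2).

*Step 2: Converse.* Consider an $(n,R,D_1+\epsilon,D_2+\epsilon,\Gamma+\epsilon)$ code. Set $V_i=(S_i,\hat T_{1i})$. Let $O_i$ be the probe $B_i$ if $S_i=1$, and a fixed pure state otherwise. Let $(X,V,U,O)$ denote these variables at a uniformly random time. We have

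$$nR\ge I(X^n;M)=I(X^n;M,O^n)-I(X^n;O^n|M).$$

By data processing and (P2), $H(U^n|M,O^n)\le H(U^n|\hat T_2^n)\le n(\kappa+o(1))$. The $X_i$ are independent, and conditioning reduces entropy by strong subadditivity. Hence

$$\begin{aligned}I(X^n;M,O^n)&=I(X^n;M,O^n,U^n)-H(U^n|M,O^n)\\&\ge nI(X;V,O,U)-n(\kappa+o(1)).\end{aligned}$$

Given $X^n$, the systems $O_i$ are in a product state whose $i$th factor depends only on $(X_i,S_i)$. Therefore

$$I(X^n;O^n|M)\le nH(O|V)-nH(O|X,V)=nI(X;O|V).$$

Combining these bounds and using the chain rule gives

$$R+\kappa+o(1)\ge I(X;V)+H(U|V,O)=I(X;V,U)-I(U;O|V).$$

The alphabet of $V$ is fixed, and $V-X-Y$ is a Markov chain. By compactness and continuity, there is thus a test channel $p(v|x)$ that meets the constraints $D_1$ and $\Gamma$ and satisfies

$$R_{\rm joint}+\kappa\ge I(X;V,U)-\sum_{v:\,s=1}p(v)\chi_v,\qquad\chi_v=I(U;B|V=v).\tag{7}$$

*Step 3: A sample-wise scheme.* For each $v$ with $s=1$, apply Lemma 1 conditionally on $V=v$. Denote the resulting value of $I(U;Z|C,V=v)$ by $J_v$. When $S=0$, take $C$ constant.

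Let the action be $A=(V,C)$. It is idle when $S=0$, and it selects the measurement of Lemma 1 otherwise. Use $U$ as the auxiliary variable in (2). All three constraints hold, by Step 2 and (P1). Since $C-(U,V)-(X,Y)$ is a Markov chain, (2) gives

$$R_{\rm samp}\le I(X;V,U)-\sum_{v:\,s=1}p(v)J_v.\tag{8}$$

The weights in these sums total at most $\Gamma$, and $\chi_v-J_v\le L/e+4$. Comparing (7) and (8) proves (3).

For lossless reconstruction, $I(X;V,U)=H(X)$. Average (5) with the weights $p(v)/\Gamma$, assigning any remaining weight to $\chi=J=0$. Concavity and monotonicity of $\Phi$ then give (4). ∎

### A. An Example with Sensors of Unpredictable Quality

We now show that (3) and (4) are tight to leading order. Let

$$\lambda=8\ln(36d^2),\qquad\theta=\log\lambda+3=\log\log d+O(1).$$

*Proposition 2:* Let $d$ be sufficiently large, and let $k\in[1,\lfloor L\rfloor-1]$. There is an instance of lossless reconstruction, with decoder 1 absent, such that for every $\Gamma$

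$$\sigma_{\rm greedy}\le\theta,\qquad\sigma_{\rm samp}\le k+3\theta,\qquad\sigma_{\rm joint}\ge\Phi(k)-\theta.$$

The probes are built from random vectors, as in the locking construction of [9]. Here we need an information bound that holds for *every* prior, since the encoder shapes the decoder's prior through the action.

*Lemma 2:* Let $N=d^2$ and $m\in[1,d]$. There are unit vectors $\psi_1,\dots,\psi_N\in\mathbb C^m$ with the following properties.

(i) Their uniform mixture has entropy at least $\log m-\log(2\lambda)$.

(ii) Let $X$ have any pmf $\mu$, and put $\iota(x)=-\log\mu(x)$. The outcome $Z$ of any measurement on $\psi_X$ satisfies

$$I(X;Z)\le\mathrm E\big[\iota(X)\,\mathbf 1\{\iota(X)<\log(m\lambda^2)\}\big]+\theta .$$

*Proof:* We first choose the vectors so that

$$\Big\|\sum_{x\in\mathcal S}\psi_x\psi_x^*\Big\|\le\lambda\Big(1+\frac{|\mathcal S|}{m}\Big)\quad\text{for all }\mathcal S\subseteq[1,N].\tag{9}$$

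This is a standard net argument [17, Sec. 4.4]. Take independent uniform entries $\pm1/\sqrt m$, and let $\Psi$ be the matrix formed by $s$ of the vectors. For fixed real unit vectors $a$ and $b$, Hoeffding's inequality gives $\Pr[a^T\Psi b>t]\le e^{-mt^2/2}$. The two unit spheres have $1/4$-nets of sizes at most $9^m$ and $9^s$, and $\|\Psi\|$ is at most twice the maximum of $a^T\Psi b$ over these nets.

Choose $t$ so that $mt^2/2=s\ln(36N)+m\ln9$. A union bound over the nets and over at most $N^s$ subsets has total probability at most $4^{-s}$. Since $\sum_{s\ge1}4^{-s}<1$, some choice of vectors has $\|\Psi\|^2\le4t^2\le\lambda(1+s/m)$ for all subsets. This proves (9).

Taking $\mathcal S=[1,N]$ shows that the uniform mixture has norm at most $2\lambda/m$, which proves (i).

For (ii), let $\{E_z\}$ be the measurement, with zero operators removed. Define the pmf $r(z)=\operatorname{tr}E_z/m$ and the ratios $a(x,z)=p(z|x)/r(z)\le m$. Let $\mathcal S_z=\{x:a(x,z)>2\lambda\}$. By (9),

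$$\sum_{x\in\mathcal S_z}a(x,z)\le\lambda m+\lambda|\mathcal S_z|\le\lambda m+\frac12\sum_{x\in\mathcal S_z}a(x,z),$$

so this sum is at most $2\lambda m$. Call $x$ *light* if $\mu(x)\le1/(m\lambda^2)$. Then

$$\Pr[X\text{ is light},\ X\in\mathcal S_Z]\le\sum_zr(z)\frac{2\lambda m}{m\lambda^2}=\frac2\lambda.\tag{10}$$

Now bound the mutual information using the reference pmf $\frac12(p_Z+r)$. Since $p(z|x)/p_Z(z)\le1/\mu(x)$, we obtain

$$I(X;Z)\le1+\mathrm E\big[\log\min\{1/\mu(X),\,a(X,Z)\}\big].$$

The logarithm is at most $\iota(X)$ if $X$ is not light. If $X$ is light, it is at most $\log(2\lambda)$ outside the event in (10), and at most $\log m$ on that event. Since $(2/\lambda)\log m\le1$, claim (ii) follows. ∎

*Proof of Proposition 2:* Let $X$ be uniform on $[1,d^2]$, and put $K=\lfloor L\rfloor-1$. Let the sensor quality $Y\in[k,K]$ be independent of $X$, with

$$\Pr[Y\ge y]=k/y,\qquad y\in[k,K].$$

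The space $\bigoplus_{y=k}^K\mathbb C^{2^y}$ has dimension less than $d$. Given $(X,Y)=(x,y)$, the probe lies in block $y$, and its state is the vector $\psi_x$ of Lemma 2 with $m=2^y$.

*Joint measurements.* By the Devetak-Winter theorem [6], a source is recoverable from its probes with vanishing error at any rate above $H(X|B)$. Apply this to a fraction $\Gamma$ of the samples, and send the others in full. This gives $\sigma_{\rm joint}\ge I(X;B)$. The blocks are orthogonal, so Lemma 2(i) yields $I(X;B)\ge\mathrm E[Y]-\log(2\lambda)$. Furthermore,

$$\mathrm E[Y]=\sum_{y=1}^K\min\{1,k/y\}\ge\int_1^{\lfloor L\rfloor}\min\{1,k/t\}\,dt\ge\Phi(k)-2.$$

Hence $I(X;B)\ge\Phi(k)-\theta$.

*Sample-wise measurements.* Give $X$ any prior $\mu$, keeping $Y$ independent, and apply any measurement to the probe. Then $I(X;Z)\le I(X;Z|Y)$. Applying Lemma 2(ii) in each block gives

$$I(X;Z)\le\sum_x\mu(x)\,\iota(x)\Pr[Y>\iota(x)-2\log\lambda]+\theta\le k+3\theta.\tag{11}$$

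The last step uses $t\Pr[Y>t]\le k$ for all real $t$. For the uniform prior and large $d$, every $x$ is light in every block, so that $I(X;Z)\le\theta$.

With decoder 1 absent, (1) equals

$$H(X)-I(X;Z|A)-H(X|U,Z,A).\tag{12}$$

The last term vanishes for lossless reconstruction. Conditioning on $A=a$ changes the prior of $X$ but leaves $Y$ independent of $X$, with the same law. A non-idle action has probability at most $\Gamma$, so (11) gives $I(X;Z|A)\le\Gamma(k+3\theta)$. For greedy actions the prior stays uniform, and $I(X;Z|A)\le\Gamma\theta$. ∎

*Corollary 1:* The following statements hold as $d\to\infty$.

(i) Fix $\Gamma$ and either case of Definition 3, with any $p$ and $D_2$ in case (b). Over all such instances of dimension $d$,
$$\sup\,(R_{\rm samp}-R_{\rm joint})=\frac\Gamma e\log d+O(\log\log d).$$

(ii) Over all instances of lossless reconstruction of dimension $d$,
$$\sup\frac{\sigma_{\rm joint}}{\sigma_{\rm samp}+1}=(1+o(1))\ln\log d.$$

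(iii) For a classical-quantum channel with a finite input alphabet, let $C_{\rm Hol}=\max_\mu I(X;B)$ be the Holevo capacity. Let $C_1$ be the supremum of $I(X;Z)$ over priors and measurements on one output. Over all channels of output dimension $d$,
$$\sup\,(C_{\rm Hol}-C_1)=\frac1e\log d+O(\log\log d).$$

*Proof:* The upper bound in (i) is (3). For the lower bound in case (a), take $k=\lceil L/e\rceil$ in Proposition 2, so that $\Phi(k)-k\ge L/e-1$. In case (b), use the same probes with $f_2=wx$, where $w$ is as in Step 1. The joint scheme still recovers $X$, and (P2) bounds the last term of (12) by 4.

For (ii), the upper bound follows from (4) and from $\Phi(j)\le j\ln(eL)$ for $j\ge1$. The lower bound is Proposition 2 with $k=\lceil(\log L)^2\rceil$.

For (iii), the quantity $I(U;Z|C)$ in Lemma 1 is an average of terms that are each at most $C_1$. Hence $C_{\rm Hol}\le C_1+L/e+4$. Conversely, the channel from $X$ to $B$ in Proposition 2 has $C_{\rm Hol}\ge\Phi(k)-\theta$, and $C_1\le k+3\theta$ by (11). Take $k=\lceil L/e\rceil$. ∎

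*Remark 2:* For $k=\lceil L/e\rceil$, Propositions 1 and 2 together determine all three savings in the example, up to $O(\log\log d)$. Greedy actions save $0$, the actions of [1] save $\frac1e\log d$, and joint measurements save $\frac2e\log d$. For $k=K$, greedy actions fall short of joint measurements by $\log d-O(\log\log d)$, which recovers the known locking effect. Coordination with the encoder thus reduces the worst-case loss by a factor $e$.

## IV. Functions of the Decoder's Sequence

Proposition 1 assumes that $f_2$ depends on $x$ only. Without this assumption it fails completely, even for a binary function.

*Proposition 3:* Let $d=3$, and let $N\ge3$, $\epsilon>0$ and $\Gamma\in(0,1]$ be given. There are an instance with $|\mathcal X|=N$, decoder 1 absent, $T_2=Y\in\{0,1\}$ and $\Delta_2=|t-\hat t|$, and a level $D_2>0$, such that

$$R_{\rm joint}\le\epsilon\qquad\text{and}\qquad R_{\rm samp}\ge\Gamma\log N-5.$$

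Here $Y$ marks a rare event, to be detected against a background $X$ that only the encoder knows. False alarms are avoided by nulling the background, as in Kennedy's receiver [18]. A sample-wise receiver must nearly know $X_i$ to do so. A joint receiver needs only the sum of the $X_i$ over a long block.

*Proof:* Let $X$ be uniform on $[1,N]$, and let $Y$ be independent of $X$ with $\Pr[Y=1]=\pi$. If $Y=1$, the probe is $|2\rangle$. If $Y=0$, it is the normalization $\phi_X$ of

$$|0\rangle+\eta X|1\rangle+\eta^3X^2|2\rangle.$$

Put $\delta=1/(2\log N)$ and $D_2=\pi(1-\Gamma+\delta)$. Fix $r$ with $\log(rN)/r\le\epsilon$. We will choose $\eta>0$ small, and then $\pi\in(0,1/2]$ small.

*Joint measurements.* Divide a fraction $\Gamma$ of the samples into blocks of length $r$, and output $0$ on the other samples. For each block, the encoder sends $\Sigma=\sum_ix_i$. The rate is at most $\epsilon$.

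Write $|2_i\rangle$, $|1_i\rangle$ and $|1_i1_j\rangle$ for the basis vectors of a block that have the indicated symbols and zeros elsewhere. Define

$$v_i=|2_i\rangle-\eta^2\Sigma\,|1_i\rangle+\eta\sum_{j\ne i}|1_i1_j\rangle,\qquad\beta=\Big\|\sum_iv_iv_i^*\Big\|.$$

The decoder measures with the operators $v_iv_i^*/\beta$, together with one remainder operator. It outputs $1$ at position $i$ upon outcome $i$, and $0$ at all other positions.

Let $\Psi$ be the product of the unnormalized probe vectors in the block. There are three cases.

- If all $Y_j=0$, then $\langle v_i,\Psi\rangle=\eta^3x_i\big(x_i-\Sigma+\sum_{j\ne i}x_j\big)=0$.
- If $Y_j=1$ for some $j\ne i$, then $\langle v_i,\Psi\rangle=0$, since no term of $v_i$ has the symbol $2$ at position $j$.
- If only $Y_i$ equals $1$, then $\langle v_i,\Psi\rangle=1$.

Thus there are no false alarms. As $\eta\to0$, both $\beta$ and $\|\Psi\|$ tend to $1$, uniformly in $x^r$. An event in a block is therefore detected with probability at least $(1-\pi)^{r-1}(1-o(1))$. This exceeds $1-\delta$ for small $\eta$ and $\pi$, so the distortion is at most $D_2$. Fix such an $\eta$.

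*Sample-wise measurements.* Consider any feasible choice in (1), and set $W=(A,U)$. We may clip $\hat t_2$ to lie between $0$ and $1$. For $w=(a,u)$, define

$$E_w=\sum_z\hat t_2(u,z)E_{z|a},\qquad\alpha_w=\langle2|E_w|2\rangle,\qquad\xi_{w,x}=\langle\phi_x|E_w|\phi_x\rangle,$$

where an idle action has the identity as its only operator. Then $0\le E_w\le I$. Since $Y$ is independent of $(W,X)$, the distortion constraint reads

$$\pi\big(1-\mathrm E[\alpha_W]\big)+(1-\pi)\,\mathrm E[\xi_{W,X}]\le\pi(1-\Gamma+\delta).$$

Hence $\mathrm E[\alpha_W]\ge\Gamma-\delta$ and $\mathrm E[\xi_{W,X}]\le3\pi$.

Any three distinct vectors $\phi_x$ are linearly independent, by the Vandermonde determinant. So there is $c=c(N,\eta)>0$ such that the sum of their three projectors is at least $3cI$. Let $\mathcal L_w$ consist of the two symbols $x$ with the smallest $\xi_{w,x}$. Every other symbol then has $\xi_{w,x}\ge c\operatorname{tr}E_w\ge c\,\alpha_w$. Choosing $\pi\le c\delta/3$, we obtain

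$$\Pr[X\in\mathcal L_W]\ge\mathrm E[\alpha_W]-\mathrm E[\alpha_W\mathbf 1\{X\notin\mathcal L_W\}]\ge\Gamma-2\delta.$$

Fano's inequality for lists of size two now gives

$$I(X;W)\ge(\Gamma-2\delta)\log(N/2)-1\ge\Gamma\log N-3.$$

Finally, Holevo's bound gives $I(U;Z|A)\le\log3$. The claim follows from (2). ∎

*Remark 3:* The sample-wise rate in this example is finite. For small $\eta$, the rate $\Gamma\log N$ suffices: send $X_i$ on the acquired samples and test against $\phi_{X_i}$. The construction relies on precisely tuned states and on a distortion level that shrinks as $N$ grows. We make no claim for a fixed distortion level.

## V. Concluding Remarks

We have bounded the improvement that joint measurements can bring to the rate of Ahmadi and Simeone. For functions of the encoder's sequence, recovered losslessly or under a power distortion, the worst-case improvement is $\frac1e\log d$ bits per acquired probe to leading order. It is attained by sensors whose quality the encoder cannot predict. For functions that involve the decoder's sequence, three-dimensional probes already allow an unbounded improvement. The exact $\log\log d$ term in Corollary 1 remains open, as does the question of whether Proposition 3 has an analogue for $d=2$ or for $D_2=0$.
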